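# Conditional Lower Bounds for Reconstruction without Phase from Generic Complex Frames

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A generic frame of $4N-4$ vectors in $\mathbb C^N$ determines every signal, up to phase, from the magnitudes of its frame coefficients. Balan, Bodmann, Casazza and Edidin showed that with $N^2$ generic vectors the signal can be computed in polynomially many arithmetic steps. We show that the exponent 2 cannot be lowered, assuming that learning parity with noise is hard over large prime fields. Our algorithms read the frame and the magnitudes, and make a number of field operations and comparisons polynomial in $N$. With at most $N^{2-\varepsilon}$ vectors, no such algorithm is exact on a set of frames and signals of positive measure, and none beats a random guess by a fixed factor on a dense set. Under the same assumption, no such algorithm for $N^{1-\varepsilon}$ generic orthonormal bases is exact or guarantees an overlap above $1/2$. Under a separate, nonstandard hypothesis, almost every frame with between $2N$ and $N^{3/2-\varepsilon}$ vectors has no fast exact algorithm even after unlimited precomputation.

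**Keywords:** Frames, phase retrieval, state tomography, algebraic computation trees, learning parity with noise

## 1. INTRODUCTION

In optics, speech processing and quantum state tomography one has to recover a vector from the magnitudes of linear measurements. Few measurements are needed for uniqueness. A generic frame of $4N-2$ vectors in $\mathbb C^N$ suffices [4], and so does one of $4N-4$ vectors [10]. Here *generic* means outside a proper real algebraic set.

Balan, Bodmann, Casazza and Edidin [3] asked for algorithms to go with such theorems. They showed that a generic frame of $N^2$ vectors allows exact reconstruction in $O(N^6)$ steps by Gaussian elimination. This leaves a gap. Linearly many generic vectors determine the signal, while quadratically many are used to compute it.

Later algorithms change the problem in some way. Specially designed frames of $4N-4$ vectors can be inverted quickly [11, 20]. Semidefinite programming recovers signals to any prescribed accuracy for most Gaussian frames of $O(N)$ vectors [9]. Lattice reduction handles real Gaussian frames of $N+1$ vectors [2, 24]. Ideal regression [19] applies to generic frames, but has no polynomial bound on its cost near the uniqueness threshold.

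On the negative side, reconstruction is NP-hard for certain real frames with fewer than $2N-1$ vectors [11, 22]. A generic frame may avoid all the instances which such reductions produce. Closer in spirit is the work of Hsieh and Kothari [15], who give low-degree evidence for a quadratic threshold in refuting random systems of quadratic equations.

We show that the gap cannot be closed if a well-studied decoding problem is hard. The problem is *learning parity with noise* (LPN) over large prime fields. We work in the model of [3], where one counts exact field operations and comparisons. We prove three results.

1. Assuming LPN, no polynomial algorithm for frames of $N^{2-\varepsilon}$ vectors is exact on a set of positive measure. In particular, none is exact with positive probability for Gaussian frames. Nor can one guarantee, on a dense set of frames and signals, an overlap $(1+\alpha)/N$ with the signal for a fixed $\alpha>0$. A random guess has overlap $1/N$.
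2. Assuming LPN, the same holds for unions of $N^{1-\varepsilon}$ orthonormal bases, with any overlap above $1/2$ in place of $(1+\alpha)/N$.
3. Suppose each frame in a set of positive measure has its own fast exact algorithm, with arbitrary precomputed constants. Then the noisy codewords of *every* linear code with suitable parameters satisfy an equation of small border complexity. If no such equations exist for some codes, which is a nonstandard hypothesis, then almost every frame with between $2N$ and $N^{3/2-\varepsilon}$ vectors is hard.

The reductions behind these results are unconditional. They do not rule out approximate methods whose cost grows with the condition number of the frame, and they do not cover unrestricted root extraction.

The idea is as follows. A successful algorithm must break down at inputs which are shared by orthogonal signals. So it computes a polynomial which vanishes on these inputs. We then treat the frame and its complex conjugate as independent matrices, and let the signals tend to infinity. In the limit the polynomial detects sparse vectors in the range of one of the two matrices, and this is enough to decode.

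Several ingredients have precedents. That discontinuity forces branching goes back to Smale [23], and complexification is used for phase retrieval in [10, 19]. The limit is suggested by the complement property of [4] and by the boundary of a reciprocal linear space [21]. Using a vanishing polynomial as a distinguisher is the viewpoint of algebraic natural proofs [12, 13]. Alekhnovich [1] derived hardness results from LPN at low noise rates.

Section 2 sets up the model. Section 3 treats generic frames, using a decoding algorithm given in Section 4. Section 5 treats orthonormal bases and Section 6 treats a fixed frame. Section 7 lists open questions.

## 2. FRAMES, ALGORITHMS AND CODES

We identify a family $\{f_j\}_{j=1}^M$ in $\mathbb C^N$ with its analysis matrix $F\in\mathbb C^{M\times N}$, so that $(Fx)_j=\langle x,f_j\rangle$. Signals lie on the unit sphere $\mathbb S$, and the data are the magnitudes $r=|Fx|$. We write $u\circ v$ and $u/v$ for the entrywise product and quotient, and $\operatorname{wt}(u)$ for the number of nonzero entries. The transpose $^T$ never includes conjugation.

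**DEFINITION 2.1.** *A $T$-step algorithm is a finite tree of depth at most $T$, acting on a list of real inputs. Each node does one of three things:*

- *it applies $+,-,\times$ or $/$ to inputs, constants or earlier results;*
- *it branches on the sign of such a number;*
- *it tosses a coin.*

*Each leaf returns a nonzero vector $\hat x\in\mathbb C^N$ whose real and imaginary parts are among these numbers. No division by zero occurs.*

Except in Section 6, the input is $(\operatorname{Re}F,\operatorname{Im}F,r)$, and the constants come from a fixed finite set $\Gamma\subset\mathbb R$. Implied constants may depend on $\Gamma$. The tree may otherwise depend on $M$ and $N$ in any way.

**DEFINITION 2.2.** *An algorithm is **somewhere exact** if, for a set of pairs $(F,x)\in\mathbb C^{M\times N}\times\mathbb S$ of positive measure, its output on $(F,|Fx|)$ is a multiple of $x$ with positive probability. It **has overlap** $\gamma$ if*
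$$\mathbb E\,\frac{|\langle \hat x,x\rangle|^2}{\|\hat x\|^2}\ge\gamma$$
*for a dense set of pairs $(F,x)$. The expectation is over the coin tosses.*

An algorithm which reconstructs all signals for generic frames has both properties, with $\gamma=1$. For $M\ge N^2$ there is one with $O(N^6)$ steps [3]. It solves $|Fx|^2=r\circ r$ as a linear system for $xx^*$ and returns a nonzero column.

A *circuit of size* $\sigma$ computes a polynomial from variables and constants by $\sigma$ additions, subtractions and multiplications. Unless we say otherwise, the constants lie in $\Gamma\cup\{1,1/2,\sqrt{-1}\}$. The degree of the polynomial is at most $2^\sigma$. An *integer circuit* uses only the constant 1, and its coefficients are at most $2^{2^\sigma}$ in absolute value.

By the usual rules for fractions, every number computed at a node of an algorithm is a quotient of two polynomials in the input. Both have circuits of size $O(T)$, and the denominator is nonzero at each input which reaches the node. We write these polynomials as $P(F,\overline F,r)$ with $P\in\mathbb C[F,G,r]$. This adds $O(MN)$ to the size.

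We next state the hardness assumption.

**HYPOTHESIS 2.3 (LPN).** *Let $0<\delta<1$. Let $M(n)$ be integers and $p(n)$ primes, with $M$ and $\log p$ polynomially bounded. Choose $A\in\mathbb F_p^{M\times n}$ and $s\in\mathbb F_p^n$ uniformly. Let each entry of $e\in\mathbb F_p^M$ independently be uniform with probability $n^{-\delta}$, and zero otherwise. Then no family of Boolean circuits of polynomial size recovers $s$ from $(A,As+e)$ with probability at least $1/2$ for infinitely many $n$.*

This is the search form of LPN over large fields [7, 16, 17]. The best known attacks are variants of information set decoding [18], and their cost is exponential in $n^{1-\delta}$. We use the hypothesis with $\delta$ close to 1. We also need primes whose bit length is a large power of $n$, which is longer than in typical applications.

**DEFINITION 2.4.** *An $(M,n,t)$-equation is a nonzero integer polynomial $Q(A,c,w)$, in an $M\times n$ matrix $A$, a vector $c$ of length $M$ and auxiliary variables $w$, such that*
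$$Q(A,As+e,w)=0\quad\text{for all complex }A,s,e,w\text{ with }\operatorname{wt}(e)\le t.$$
*Its size is the least size of an integer circuit computing it.*

We will often use the following *identity principle*. Suppose a connected complex manifold has an antiholomorphic involution. Then a holomorphic function which vanishes on a nonempty relatively open part of the fixed set vanishes everywhere. This holds because the fixed set is locally $\mathbb R^d\subset\mathbb C^d$.

## 3. GENERIC FRAMES

Our main result is the following.

**THEOREM 3.1.** *Assume Hypothesis 2.3, and fix $\varepsilon,\alpha,C>0$. For all sufficiently large $N$ and all $M\le N^{2-\varepsilon}$:*

*(a) no $N^C$-step algorithm is somewhere exact;*

*(b) no $N^C$-step algorithm has overlap $(1+\alpha)/N$.*

It rests on an unconditional reduction.

**THEOREM 3.2.** *Let $2\le k<N$ and $n=N-k$. Suppose a $T$-step algorithm has overlap $\gamma>1/k$, or that it is somewhere exact and $k=2$. Then there is an $(M,n,n-1)$-equation of size $O(T+MN^2)$.*

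We prove Theorem 3.2 here and deduce Theorem 3.1 in Section 4. Consider the set of ambiguous inputs
$$\Sigma_k=\{(F,r): r\in(0,\infty)^M,\ |Fx_1|=\dots=|Fx_k|=r\text{ for some orthonormal }x_1,\dots,x_k\}.$$
Put $D_r=\operatorname{diag}(r)$. The elements of $\Sigma_k$ are exactly the pairs with $r>0$ and
$$F=[D_r\Omega,\ B]\,U, \tag{1}$$
where $\Omega\in\mathbb C^{M\times k}$ has unimodular entries, $B\in\mathbb C^{M\times(N-k)}$, and $U$ is unitary. These parameters range over a connected real analytic manifold. Hence a product of polynomials vanishes on $\Sigma_k$ only if one of its factors does.

**LEMMA 3.3.** *Under the hypotheses of Theorem 3.2, there is a nonzero polynomial $P$, with a circuit of size $O(T+MN)$, such that $P(F,\overline F,r)=0$ on $\Sigma_k$.*

*Proof.* **Exact case.** Let $\mathcal O$ be the set of pairs $(F,x)$ for which $Fx$ has no zero entry. Its complement is a finite union of closed submanifolds of real codimension two. So $\mathcal O$ is connected and has full measure, and $|Fx|$ is real analytic on it.

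Some leaf is reached and returns a multiple of $x$ on a subset of $\mathcal O$ of positive measure. Multiply the output at this leaf by the product of its $2N$ denominators. We obtain a vector $H$ of polynomials which is nonzero on this subset. There it satisfies
$$H_a(F,\overline F,|Fx|)\,x_b-H_b(F,\overline F,|Fx|)\,x_a=0\qquad(1\le a,b\le N).$$
By analyticity these identities hold on all of $\mathcal O$. At a point of $\Sigma_2$, the vector $H$ is therefore a multiple of each of two orthonormal vectors, so it is zero. Take for $P$ a coordinate of $H$ which is not the zero polynomial.

**Overlap case.** Consider the numerators of all numbers whose sign is tested in the tree, omitting those which are identically zero. Suppose none of them vanishes on all of $\Sigma_k$. Then there is a point $(F_0,r_0)\in\Sigma_k$ at which all of them are nonzero.

Fix the coin tosses. By induction along the tree, all inputs near $(F_0,r_0)$ follow the same path, and the output is continuous there. There are finitely many outcomes of the tosses, so the matrix
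$$\rho(F,r)=\mathbb E\,\frac{\hat x\hat x^*}{\|\hat x\|^2}$$
is continuous at $(F_0,r_0)$.

Let $x_1,\dots,x_k$ be orthonormal with $|F_0x_i|=r_0$. Each pair $(F_0,x_i)$ is a limit of pairs with overlap at least $\gamma$. Thus $x_i^*\rho(F_0,r_0)x_i\ge\gamma$ for all $i$. Since $\rho$ is positive semidefinite with trace one, $k\gamma\le1$. This is a contradiction, so one of the numerators serves as $P$. □

We now separate the frame from its conjugate.

**LEMMA 3.4.** *Suppose $P(F,\overline F,r)=0$ on $\Sigma_k$. Let $F,G\in\mathbb C^{M\times N}$, and let $r\in\mathbb C^M$ have no zero entry. Assume there are $X=[x_1,\dots,x_k]$ and $Y=[y_1,\dots,y_k]$ with*
$$Y^TX=I_k,\qquad Fx_i\circ Gy_i=r\circ r\quad(1\le i\le k). \tag{2}$$
*Then $P(F,G,r)=0$.*

*Proof.* Let $\Omega^-$ denote the entrywise reciprocal of $\Omega$. The function
$$P\big([D_r\Omega,B]U,\ [D_r\Omega^-,B']U^{-T},\ r\big)$$
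is holomorphic on the connected manifold where $r$ and $\Omega$ have nonzero complex entries, $B$ and $B'$ are arbitrary, and $U\in GL_N(\mathbb C)$. By (1), it vanishes when $r>0$, $\Omega^-=\overline\Omega$, $B'=\overline B$ and $U^{-T}=\overline U$. By the identity principle it vanishes everywhere.

Given (2), append a basis of $\ker Y^T$ to $X$, and call the resulting invertible matrix $U^{-1}$. Then the first $k$ columns of $U^T$ are those of $Y$. Put $\Omega=D_r^{-1}FX$. By (2) we have $GY=D_r\Omega^-$, so $F$ and $G$ have the form displayed above. □

The next proposition is the link to decoding. Its hypothesis involves $G$ alone.

**PROPOSITION 3.5.** *Suppose $P(F,\overline F,r)=0$ on $\Sigma_k$. If $y_1,\dots,y_k$ are linearly independent and $\operatorname{wt}(Gy_i)\le N-k-1$ for each $i$, then*
$$P(F,G,r)=0\quad\text{for all }F\in\mathbb C^{M\times N},\ r\in\mathbb C^M.$$

*Proof.* By continuity we may assume two things. First, $r$ has no zero entry. Second, any $N-k$ or fewer rows of $F$, together with $y_1^T,\dots,y_k^T$, are linearly independent.

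Let $e_i=Gy_i$, with support $S_i$. By the second assumption there is $X'=[x_1',\dots,x_k']$ with
$$Y^TX'=I_k,\qquad (Fx_i')_j=r_j^2/(e_i)_j\quad(j\in S_i).$$
For the same reason, no row of $F$ indexed outside $S_i$ annihilates the subspace
$$\{z: Y^Tz=0,\ (Fz)_j=0\text{ for }j\in S_i\}.$$
So this subspace contains a vector $z_i$ with $(Fz_i)_j\ne0$ for all $j\notin S_i$.

For large $\tau$ define
$$x_i(\tau)=x_i'+\tau z_i,\qquad v_i(\tau)=\frac{r\circ r}{Fx_i(\tau)}.$$
On $S_i$ the vector $v_i(\tau)$ agrees with $e_i$, and off $S_i$ it tends to zero. Hence
$$G(\tau)=G+\sum_{i=1}^k\big(v_i(\tau)-e_i\big)x_i'^{\,T}$$
tends to $G$ as $\tau\to\infty$. Also $G(\tau)y_i=v_i(\tau)$. So (2) holds for $F$ and $G(\tau)$, with the vectors $x_i(\tau)$ and $y_i$. Lemma 3.4 gives $P(F,G(\tau),r)=0$, and we pass to the limit. □

It remains to go from $k$ sparse vectors to one, and to remove the constants. The latter step is standard (see [6]).

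**LEMMA 3.6.** *Let $R(G,w)$ be a nonzero polynomial with a circuit of size $\sigma$. Suppose it vanishes whenever $G\in\mathbb C^{M\times N}$ maps $k$ linearly independent vectors to vectors of weight at most $t$. Then there is an $(M,N-k,t)$-equation of size $O(\sigma+kMN)$.*

*Proof.* Write $G=[c_1,\dots,c_k,A]$. Call $c_l$ *close* if $c_l=As_l+e_l$ with $\operatorname{wt}(e_l)\le t$. In that case $G$ maps the vector formed from the $l$-th unit vector of $\mathbb C^k$ and $-s_l$ to $e_l$. So $R$ vanishes when all the $c_l$ are close.

Let $i$ be least such that $R$ vanishes whenever $c_1,\dots,c_i$ are close. Since $R\neq0$, we have $i\ge1$. By minimality there are sets $S_1,\dots,S_{i-1}$, each of size at most $t$, for which the substitutions
$$c_l=As_l+e_l,\qquad e_l\text{ supported in }S_l\qquad(l<i)$$
leave a nonzero polynomial $Q$. Put $c=c_i$, and collect all variables other than $A$ and $c$ into $w$. Then $Q$ has the required vanishing property and size.

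The constants generate a fixed field $\mathbb Q(\xi)(\theta)$. Here $\xi$ is a finite list of algebraically independent numbers, and $\theta$ has a monic minimal polynomial of degree $d$ with coefficients in $\mathbb Z[\xi]$. Carry out the circuit in the basis $1,\theta,\dots,\theta^{d-1}$, keeping denominators separately. This increases the size by a constant factor and gives
$$q(\xi)\,Q=\sum_{l<d}Q_l(A,c,w,\xi)\,\theta^l,$$
where $q\ne0$ and the $Q_l$ have integer circuits.

For each support, $Q(A,As+e,w)=0$ is a polynomial identity. Comparing coefficients shows that it holds for every $Q_l$, with $\xi$ regarded as further variables. Any nonzero $Q_l$ is the required equation. □

*Proof of Theorem 3.2.* Take $P$ from Lemma 3.3. By Proposition 3.5, Lemma 3.6 applies to it with $w=(F,r)$ and $t=N-k-1$. □

**REMARK 3.7.** In the overlap case we used only that the output is continuous at each leaf. So the bound persists if an arbitrary continuous computation is allowed, free of charge, after the last test.

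## 4. DECODING FROM AN EQUATION

An equation can be used to locate coordinates which are free of error. We add noise one coordinate at a time and note when the equation first fails.

**PROPOSITION 4.1.** *Suppose there is an $(M,n,t)$-equation of size at most $\sigma$, where $\sigma\ge M$. For all but at most $2^\sigma$ primes $p\ge2^{2\sigma+1}$, there is a randomized procedure using $O(M^3\sigma)$ operations in $\mathbb F_p$ with the following property. Let $|S_0|\le t$, and choose $A$, $s$ and a vector $e$ supported in $S_0$ uniformly over $\mathbb F_p$. Then the procedure recovers $s$ from $(A,As+e)$ with probability $1-O(M^32^{-M})$.*

*Proof.* Let $Q$ be the equation. We have $M>n+t$, since otherwise a generic pair $(A,c)$ would have the form $(A,As+e)$ with $\operatorname{wt}(e)\le t$. A nonzero coefficient of $Q$ has at most $2^\sigma$ prime divisors, and we exclude these.

Write $[m]=\{1,\dots,m\}$. Call $S\subset[M]$ *null* if $Q(A,As+e,w)$, with $e$ supported in $S$, is the zero polynomial modulo $p$. Sets of size at most $t$ are null, and $[M]$ is not.

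One round of the procedure runs as follows.

1. Permute the rows of $(A,c)$ at random.
2. Choose $w$ and $g\in\mathbb F_p^M$ uniformly. Let $g^{(m)}$ agree with $g$ on $[m]$ and vanish elsewhere.
3. Find the first $m\in[M]$ with $Q(A,c+g^{(m)},w)\ne0$, and report the original index of row $m$.

Condition on the permutation, and let $S$ be the image of $S_0$. The $m$-th evaluation is at a point $(A,As+e',w)$, where $A,s,w,e'$ are independent and uniform and $e'$ is supported in $S\cup[m]$. The value is zero if this set is null. Otherwise, by the Schwartz–Zippel lemma, it is zero with probability at most $2^{\sigma+1}/p\le2^{-M}$.

Apart from these failures, the round stops at the least $m=m(S)$ for which $S\cup[m]$ is not null. Minimality forces $m(S)\notin S$. Given $S$, the original index of the row in this position is uniform on $[M]\setminus S_0$.

Run $M^2$ independent rounds. The reported indices are exactly those outside $S_0$, except with probability at most $M^32^{-M}+Me^{-M}$. The corresponding rows of $A$ have rank $n$, except with probability at most $n/p$. Gaussian elimination on these rows gives $s$. □

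For example, a polynomial algorithm for generic frames of $4N-4$ vectors would decode random codes of length $4N-4$ and dimension $N-2$ from $N-3$ errors, over most sufficiently large prime fields.

**COROLLARY 4.2.** *Assume Hypothesis 2.3, and fix $0<\varepsilon<1$ and $C$. For all sufficiently large $n$, there is no $(M,n,t)$-equation of size at most $n^C$ with $M\le n^{2-\varepsilon}$ and $t\ge n/4$.*

*Proof.* Suppose such equations exist for infinitely many $n$. An equation remains one if we add rows which it ignores, so we may take $M=\lfloor n^{2-\varepsilon}\rfloor$. Put $\sigma=\max(M,\lceil n^C\rceil)$. For large $n$ there are more than $2^\sigma$ primes between $2^{3\sigma}$ and $2^{3\sigma+1}$. So Proposition 4.1 applies to one of them.

Take $\delta=1-\varepsilon/2$. The expected number of noisy positions is at most $n^{1-\varepsilon/2}$. By Markov's inequality, there are at most $t$ of them with probability $1-o(1)$. The procedure therefore recovers $s$ with probability $1-o(1)$. After fixing its random choices suitably, we get Boolean circuits of polynomial size, contrary to Hypothesis 2.3. □

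*Proof of Theorem 3.1.* We may assume $\varepsilon<1$. Take $k=2$ for (a) and $k=\lfloor N/(1+\alpha)\rfloor+1$ for (b). In both cases $n=N-k$ is at least a fixed positive multiple of $N$ when $N$ is large, and so $M\le n^{2-\varepsilon/2}$. Theorem 3.2 would give an $(M,n,n-1)$-equation of size polynomial in $n$. This contradicts Corollary 4.2. □

**REMARK 4.3.** An unconditional proof of Theorem 3.1(b) would separate P from NP over the reals [6]. If these classes were equal, bisection would find an approximate solution of $|Fx|=r$ in polynomially many steps.

## 5. GENERIC ORTHONORMAL BASES

In state tomography the frame is usually a union of $L$ orthonormal bases. Then $M=LN$, and $F$ consists of unitary blocks $F_1,\dots,F_L$. When $N$ is a prime power, $N+1$ mutually unbiased bases determine $xx^*$ linearly (see [3]), and hence so do $N+1$ generic bases.

Unions of bases form a null set of frames, so Section 3 does not apply to them. Moreover, the conjugate of a block is now its inverse transpose and cannot be varied independently. In this section we read Definition 2.2 with $U(N)^L$ in place of $\mathbb C^{M\times N}$.

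**THEOREM 5.1.** *Let $t=\lfloor N/2\rfloor-L-1\ge0$. Suppose a $T$-step algorithm for $L$ bases is somewhere exact or has overlap $\gamma>1/2$. Then there is an $(LN,N-2,t)$-equation of size $O(T)+N^{O(1)}$.*

*Consequently, under Hypothesis 2.3 and for fixed $\varepsilon,C>0$, no such algorithm exists with $L\le N^{1-\varepsilon}$ and $T\le N^C$ when $N$ is sufficiently large.*

*Proof.* The second statement follows from the first and Corollary 4.2. Note that $N\ge4$. The inputs lie in $\mathcal X=U(N)^L\times(S^{N-1})^L$, where $S^{N-1}$ is the real unit sphere.

**Step 1: ambiguity in one basis.** Let $\mathcal Y$ consist of the pairs $r,z\in\mathbb C^N$ with nonzero entries, with the $z_j^2$ distinct, and with
$$\sum_j r_j^2=1,\qquad \sum_j r_j^2z_j=0,\qquad \sum_j r_j^2/z_j=0. \tag{3}$$
Fix $z$ and homogenize (3). We get three diagonal quadrics with coefficient columns $(1,z_j,1/z_j)$ and $(-1,0,0)$. Any three of these columns are independent. So the quadrics define a smooth complete intersection of dimension $N-3\ge1$. It is connected [14, Exercise III.5.5], hence irreducible, and it meets each coordinate hyperplane in lower dimension. Thus $\mathcal Y$ maps submersively, with connected fibers, onto the connected set of admissible $z$. It is therefore a connected complex manifold.

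There are points of $\mathcal Y$ with $r>0$ and all $|z_j|=1$. To get one, choose the $z_j$ on the circle with $0$ in the interior of their convex hull.

We need one more property. For $j\ne l$, the Jacobian of the last two equations of (3) with respect to $z_j,z_l$ is $r_j^2r_l^2(z_j^{-2}-z_l^{-2})\ne0$. So forgetting $z_j$ and $z_l$ maps $\mathcal Y$ onto an open constructible subset of the irreducible variety $\{r^Tr=1\}\times\mathbb C^{N-2}$. This subset is therefore dense.

For $(r,z)\in\mathcal Y$ and $\omega\in\mathbb C^N$ with nonzero entries, define $N\times2$ matrices $U,V$ by their rows
$$U_j=r_j\omega_j\,(z_j,1),\qquad V_j=\frac{r_j}{\omega_j}\,(1/z_j,1). \tag{4}$$
Equations (3) say that $V^TU=I_2$.

**Step 2: a vanishing polynomial.** Let $\mathcal Z$ consist of the following data:

- matrices $X,Y\in\mathbb C^{N\times2}$ with $Y^TX=I_2$;
- for each block $a$, a triple $(r,z,\omega)$ as above, giving matrices $U^a,V^a$;
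- for each $a$, an invertible $F_a$ with $F_aX=U^a$ and $F_a^{-T}Y=V^a$.

The group $GL_N$ acts transitively on the pairs with $Y^TX=I_2$, with stabilizer $GL_{N-2}$. Hence $\mathcal Z$ is a bundle with fiber $GL_{N-2}^L$ over a connected base. So it is a connected complex manifold. It has the involution
$$(X,Y,F_a,r,z,\omega)\mapsto(\overline Y,\overline X,\overline{F_a}^{\,-T},\overline r,1/\overline z,1/\overline\omega).$$
The fixed points with $r>0$ project onto a nonempty set $\Sigma\subset\Sigma_2\cap\mathcal X$. By the identity principle, a polynomial which vanishes on $\Sigma$ vanishes on $\mathcal Z$, with $G_a=F_a^{-T}$. In particular, a product vanishes on $\Sigma$ only if a factor does.

The pairs in $U(N)^L\times\mathbb S$ with a zero frame coefficient again have codimension two. So the proof of Lemma 3.3 applies, with $\Sigma$ in place of $\Sigma_k$ and with polynomials regarded as functions on $\mathcal X$. It gives a polynomial $P$, with a circuit of size $O(T+MN)$, which vanishes on $\mathcal Z$ but not on all of $\mathcal X$.

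**Step 3: the limit.** Let $G$ have invertible blocks $G_a$, and put $F_a=G_a^{-T}$. Suppose $Y=[y_1,y_2]$ has rank two and $\operatorname{wt}(Gy_i)\le t$. We claim that $P(F,G,r)=0$ whenever each block of $r$ has sum of squares 1.

Let $S$ index the nonzero rows of $GY$. Choose a set $J$ disjoint from $S$ with two indices in each block. Since $|S\cup J|\le2t+2L\le N-2$, there is $Z\in\mathbb C^{N\times2}$ of rank two such that $FZ$ vanishes on the rows in $S\cup J$. Then $Y^TZ=(G_aY)^T(F_aZ)=0$.

Approximate the rows of $FZ$ outside $S\cup J$ by vectors $\alpha_j(z_j,1)$. Approximate the rows of $GY$ in $S$ by vectors $\beta_j(1/z_j,1)$. Here $\alpha_j,\beta_j,z_j\ne0$. By the density shown in Step 1, arbitrarily small changes in $r$ and these $z_j$ let us choose $z_j$ for $j\in J$ so that every block lies in $\mathcal Y$. For small $h>0$ put
$$\omega_j=\frac{\alpha_j}{hr_j}\ \ (j\notin S\cup J),\qquad \omega_j=\frac{hr_j}{\beta_j}\ \ (j\in S),\qquad\omega_j=1\ \ (j\in J).$$
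By (4), the matrices $hU^a$ and $hV^a$ have the chosen approximating rows, and their other rows tend to zero with $h$. We thus get a sequence along which $h\to0$, the modified vectors $r$ converge to the given one, and
$$\widetilde U_a:=hU^a\to F_aZ,\qquad \widetilde V_a:=hV^a\to G_aY,\qquad \widetilde U_a^T\widetilde V_a=h^2I_2.$$

Fix $X'$ with $Y^TX'=I_2$, and put $\widetilde X=Z+h^2X'$. The matrices
$$D_a=\widetilde V_a-G_aY,\qquad E_a=\widetilde X-G_a^T\widetilde U_a$$
tend to zero, and $\widetilde U_a^TD_a=E_a^TY$. Since $F_aZ$ has rank two, there are bounded matrices $\Theta_a$ with $\widetilde U_a^T\Theta_a=I_2$. Define
$$\widetilde G_a=G_a+D_aX'^{\,T}+\Theta_aE_a^T\,(I-YX'^{\,T}).$$
Then $\widetilde G_a\to G_a$, and direct multiplication gives
$$\widetilde G_aY=\widetilde V_a,\qquad \widetilde G_a^T\widetilde U_a=\widetilde X.$$
So $\widetilde X/h$, $Y/h$ and the blocks $\widetilde G_a^{-T}$ define points of $\mathcal Z$. The polynomial $P$ vanishes at these points, and the claim follows by continuity.

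**Step 4: clearing denominators.** In $P$, substitute $\operatorname{adj}(G_a)^T/\det G_a$ for $F_a$. For the $a$-th block of $r$, substitute
$$\frac{(2w_a,\ 1-w_a^Tw_a)}{1+w_a^Tw_a},\qquad w_a\in\mathbb C^{N-1}.$$
Compute a numerator by the rules for fractions, and multiply it by $\prod_a(1+w_a^Tw_a)\det G_a$. Call the result $R(G,w)$.

Determinants have circuits of polynomial size [5], so $R$ has a circuit of size $O(T)+N^{O(1)}$. It is nonzero, because the substitution covers a dense subset of $\mathcal X$. By Step 3 it satisfies the hypothesis of Lemma 3.6 with $k=2$, and that lemma completes the proof. □

## 6. ALGORITHMS FOR A FIXED FRAME

So far the frame has been part of the input. One may instead fix it and precompute for as long as one likes, as one does with a dual frame. Call a frame $F$ *$T$-invertible* if it has a $T$-step algorithm of the following kind. The input is $|Fx|$ alone. The tree and its real constants may depend on $F$ arbitrarily. With positive probability, the output is a multiple of $x$ for a set of $x\in\mathbb S$ of positive measure.

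A polynomial has *border size* at most $\sigma$ if it is a coefficientwise limit of polynomials having circuits of size $\sigma$ with arbitrary complex constants [8]. For $A\in\mathbb C^{M\times n}$ put
$$\mathcal N_t(A)=\{As+e:\ s\in\mathbb C^n,\ \operatorname{wt}(e)\le t\}.$$
The next theorem is unconditional. It passes from typical frames to all codes.

**THEOREM 6.1.** *Let $N\ge3$ and $M\ge2N$. Put $n=\lfloor(N-1)/2\rfloor$ and $t=\lfloor n/\lceil M/n\rceil\rfloor$. Suppose the $T$-invertible frames in $\mathbb C^{M\times N}$ have positive measure. Then for every $A\in\mathbb C^{M\times n}$, some nonzero polynomial of border size $O(T+MN)$ vanishes on $\mathcal N_t(A)$.*

*Proof.* Let $\mathcal V(F,G)$ be the set of $r\in\mathbb C^M$ with no zero entry such that $r\circ r=Fx\circ Gy$ for some $x,y$ with $y^Tx=1$.

**Step 1: one frame.** Let $F$ be $T$-invertible. After discarding a null set, we may assume that $F$ has rank $N$ and pairwise independent rows. As in Lemma 3.3, clearing denominators at a suitable leaf gives a nonzero polynomial vector $H(r)$. For every $x\in\mathbb S$ with no zero frame coefficient, $H(|Fx|)$ is a multiple of $x$. So the polynomials
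$$r_l^2\,|(FH(r))_j|^2-r_j^2\,|(FH(r))_l|^2\qquad(r\in\mathbb R^M)$$
vanish at these points $|Fx|$.

They are not all identically zero. Otherwise every $r>0$ with $H(r)\ne0$ would be proportional to $|FH(r)|$. This is impossible, because the semialgebraic cone $\{|Fx|:x\in\mathbb C^N\}$ has dimension at most $2N-1<M$. Let $P$ be a nonzero one. It has a circuit of size $\sigma=O(T+MN)$ with complex constants.

Consider the complex manifold of triples $(x,y,r)$ occurring in the definition of $\mathcal V(F,\overline F)$. It is a covering of a Zariski open subset of the irreducible quadric $y^Tx=1$. A small loop around $(Fx)_j=0$ changes the sign of $r_j$ alone, so the covering is connected. Apply the identity principle with the involution $(x,y,r)\mapsto(\overline y,\overline x,\overline r)$. It shows that $P$ vanishes on $\mathcal V(F,\overline F)$.

**Step 2: all pairs of matrices.** Let $\mathcal C$ be the set of pairs $(F,G)$ for which some nonzero polynomial, with a circuit of size $\sigma$ and complex constants, vanishes on $\mathcal V(F,G)$. There are finitely many shapes of circuit, so $\mathcal C$ is constructible by quantifier elimination over $\mathbb C$. It contains $(F,\overline F)$ for a set of $F$ of positive measure, so it is Zariski dense. Hence it is dense in the usual topology.

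Given any $(F_0,G_0)$, choose pairs in $\mathcal C$ converging to it. Scale their polynomials to have coefficient norm one. The degrees are at most $2^\sigma$, so a subsequence converges to a nonzero polynomial $P_0$ of border size at most $\sigma+1$. Each point of $\mathcal V(F_0,G_0)$ is a limit of points in the approximating sets, obtained by keeping $x$ and $y$ fixed. Thus $P_0$ vanishes on $\mathcal V(F_0,G_0)$.

**Step 3: a pair which contains the code.** Partition $[M]$ into $n$ groups of size at most $\lceil M/n\rceil$. Let the columns of $E$ be their indicator vectors. Let $B$ be an $M\times n$ matrix in which any $n$ rows are independent. Take
$$F_0=[E,B,0],\qquad G_0=[E,A,0].$$
Both matrices have a zero last column. So the condition $y^Tx=1$ can always be met by adjusting the last coordinates.

Let $b=v+e$, with $v$ in the range of $G_0$ and $\operatorname{wt}(e)\le t$. Let $S$ be the union of the groups which meet the support of $e$. Then $|S|\le n$, so some $u$ in the range of $B$ agrees with $b$ on $S$. As $h\to0$,
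$$(\mathbf 1_{S^c}+hu)\circ(h^{-1}\mathbf 1_S+v)\ \longrightarrow\ b.$$
The two factors lie in the ranges of $F_0$ and $G_0$. Therefore $P_0(r)=0$ whenever $r\circ r=b$ and $b$ has no zero entry.

Let $Q(c)$ be the nonzero homogeneous part of $P_0(\mathbf 1+c)$ of least degree $d$. Since
$$Q(c)=\lim_{h\to0}h^{-d}P_0(\mathbf 1+hc),$$
it has border size $O(\sigma+M)$.

Now let $c\in\mathcal N_t(A)$. The vector $\mathbf 1$ lies in the range of $E$, so $b=\mathbf 1+2hc$ has the form considered above. For small $h$ it has a square root $r=\mathbf 1+hc+O(h^2)$. Thus
$$0=P_0(r)=h^dQ(c)+O(h^{d+1}),$$
and $Q(c)=0$. □

Information set decoding costs at least about $\exp(nt/M)$ operations. This suggests the following hypothesis. It is not a standard one, and we do not know whether it follows from Hypothesis 2.3. It does, however, ask for only one hard code of each size.

**HYPOTHESIS 6.2.** *Fix $\varepsilon,C>0$. For all sufficiently large $n$, and all $M\le n^2$ and $t$ with $nt/M\ge n^\varepsilon$, there is $A\in\mathbb C^{M\times n}$ such that no nonzero polynomial of border size at most $n^C$ vanishes on $\mathcal N_t(A)$.*

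**COROLLARY 6.3.** *Assume Hypothesis 6.2, and fix $\varepsilon,C>0$. If $N$ is sufficiently large and $2N\le M\le N^{3/2-\varepsilon}$, then the $N^C$-invertible frames in $\mathbb C^{M\times N}$ form a null set.*

*Proof.* For large $N$, the parameters of Theorem 6.1 satisfy $t\ge n^2/(4M)$. Hence $nt/M\ge n^3/(4M^2)\ge n^\varepsilon$, and Hypothesis 6.2 excludes the conclusion of that theorem. □

## 7. CONCLUSION

Assuming LPN over large prime fields, reconstruction from generic complex frames in polynomially many field operations and comparisons needs $N^{2-o(1)}$ vectors. So in this model the algorithm of [3] uses the optimal power of $N$. Likewise, $N^{1-o(1)}$ generic orthonormal bases are needed. For a fixed frame with free precomputation we reached the exponent $3/2$, under Hypothesis 6.2.

We do not know whether the last exponent can be raised to 2, or whether that result can be based on LPN itself. It is also open whether the bounds survive unrestricted root extraction, or extend to approximate algorithms whose cost may depend polynomially on the logarithm of a condition number.
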